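# The Price of Determinism in Generative Path Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a stochastic generative sampler can be computed without random numbers. We consider additive noise of strength $g^2$ in $d$ dimensions and bounded holomorphic observables. The drifts are Lipschitz in time, and holomorphic and Lipschitz in the maximum norm on a complex strip of fixed width. For non-integer $a>1$ and small fixed $g$, the best deterministic algorithm needs $\Theta(d^{\lfloor a\rfloor})$ evaluations to guarantee an error $g^{2a}$ on this class. Each loop order therefore costs exactly one power of the dimension. At any fixed $g$, a small error $\eta\ge1/d$ costs $d^{\Theta(\log(1/\eta))}$ evaluations, while randomness or permutation symmetry removes the dependence on $d$. On the same class, an explicit resummation of $n$ loop orders converges to the exact observable at every noise strength, with an error $e^{-c\log^2n}$ that is uniform in $d$ and optimal up to the constant $c$. The deterministic upper bounds come from representing complex noise by a probability measure on paths with bounded imaginary part.

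## 1 Introduction

In physics, generative samplers serve to compute expectation values. A stochastic sampler obtains them by averaging over noisy trajectories, and one would like to replace this average by a deterministic trajectory with calculable corrections. Ref. [1] makes the proposal concrete by writing the sampler as a Martin-Siggia-Rose-Janssen-de Dominicis path integral and expanding in the diffusion strength $g^2$. A related semiclassical expansion appears in Ref. [2]. The one-loop correction of Ref. [1] takes $\mathcal O(d)$ Jacobian–vector products per time step, and the series is treated there as asymptotic and useful at small $g^2$.

Trained models have large $d$ and noise of order one, so two questions decide the reach of this program. Is the growth of the cost with $d$ a defect of the diagrammatic method, or must every deterministic method pay it? And do the loop orders still determine the sampler when neither $g$ nor $d$ is small?

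Earlier work addresses parts of both questions. Query bounds for diffusion models [3,4] concern drawing a sample with randomness allowed. Deterministic integration on Wiener space is studied in Refs. [5,6]. For smooth integrands in high dimension, known results include exponential lower bounds, and quasi-polynomial upper bounds when high derivatives are sufficiently small [7,8]. Dimension-independent bounds usually require the variables to have decaying importance [9,10], which fails when all coordinates play the same role.

Borel summability is known for small-time expansions with gradient drift in fixed dimension [11,12], and Ref. [13] relates it to thimble decompositions. Results uniform in the volume typically use cluster expansions of equilibrium measures at weak coupling [14].

Closest to our method are the positive representations of complex weights developed for the sign problem [15–17]. We take from them the idea of placing a positive measure on two lines parallel to the real axis, one factor at a time. We apply it to the wavelet coefficients of the noise and use it as an a priori estimate, which costs no factor that grows with $d$.

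We obtain the following results for drifts that are holomorphic on a complex strip, under hypotheses made precise in Sections 2 and 3.

1. For Lipschitz drifts, bounded observables and small noise, $k$-loop accuracy has worst-case deterministic cost $\Theta(d^k)$. In particular, no deterministic method improves the linear scaling of the one-loop correction.
2. For the same class at any fixed noise strength, a small error $\eta\ge1/d$ has cost $d^{\Theta(\log(1/\eta))}$. For permutation-symmetric models the cost is bounded independently of the number of sites.
3. Whenever complex noise of bounded imaginary part keeps the trajectory inside the strip, the loop expansion can be resummed at every noise strength. The rate depends on neither the dimension nor the time horizon, and it is optimal in the loop order.
4. The hypotheses hold uniformly in $d$ for tanh networks of fixed depth with bounded row sums, and for early-stopped exact scores of binary data with a uniform zero-free strip. The resummation also covers the cubic equivariant model of Ref. [1] for any number of points.

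The lower bounds are worst-case statements over a class of drifts, and we do not claim them for exact scores. Our constants are far from practical at large noise.

Section 2 constructs the positive representation. Section 3 determines the deterministic cost, and Section 4 sums the loop expansion. Section 5 treats examples and shows where the hypotheses fail. Section 6 gives an outlook.

## 2 Samplers with complex noise

Additive noise makes the generated sample a deterministic function of the noise path. We continue this function to complex paths and show that certain complex averages of it are ordinary expectations. Throughout, $\|\cdot\|$ is the maximum norm, $S_\delta=\{z\in\mathbb C:|\operatorname{Im}z|<\delta\}$, and $G$ is a standard normal variable or vector.

### 2.1 The sample as a holomorphic function of the noise

In the sampling clock $s\in[0,T]$, with $T$ an integer, we consider

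$$
dZ=b(Z,s)\,ds+\sqrt\varepsilon\,dW,\qquad Z(0)=z^0+\nu\sqrt\varepsilon\,G,\qquad u(\varepsilon)=\mathbb E\,O(Z(T)).\tag{2.1}
$$

Here $z^0\in\mathbb R^d$ and $\nu\in[0,1]$. The choice $\nu=0$ fixes the prior draw, and $\nu>0$ also averages over a Gaussian prior. For constant $g$, the setting of Ref. [1] is $T=1$, $b=-f_{\rm rev}$ and $\varepsilon=g^2$. A positive schedule $g(t)$ reduces to this form by a change of clock. As in Ref. [1], the drift is held fixed when $\varepsilon$ varies.

We assume that $b$ is continuous on $S_\delta^d\times[0,T]$, holomorphic in $z$, and real for real $z$. The observable $O$ is holomorphic on $S_\delta^d$. Equation (2.1) is the integral equation

$$
Z(s)=z^0+\int_0^sb(Z(s'),s')\,ds'+w(s)\tag{2.2}
$$

with $w=\sqrt\varepsilon\,(\nu G+W)$, and $w=0$ gives the classical trajectory $z_{\rm cl}$.

Put $w_0=w$ and $w_n=w-w(n)$ for $1\le n<T$. We call a continuous complex path $\rho$-*narrow* if $\|\operatorname{Im}w_n(s)\|<\rho$ for all $n$ and all $s\in[n,n+1]$.

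**Definition.** The sampler has a $(\rho,\delta)$-*tube* if, for every $\rho$-narrow $w$, Eq. (2.2) has a solution on $[0,T]$ that stays in $S_\delta^d$.

For example, let $T=\delta=1$ and let $b$ be $L$-Lipschitz on $S_1^d$. Then $\|\operatorname{Im}b(z,s)\|\le L\|\operatorname{Im}z\|$, and Gronwall's inequality gives an $(e^{-L},1)$-tube.

We expand the noise in the Lévy–Ciesielski basis [18]. On each unit interval, each coordinate has one linear mode of height $1$. At every level $l\ge0$ it also has $2^l$ tent functions with disjoint supports, height $2^{-l/2-1}$ and slope $2^{l/2}$. The prior adds a constant mode of height $\nu$. All coefficients are independent with law $\gamma_\varepsilon=\mathcal N(0,\varepsilon)$, and the series converges uniformly almost surely.

Keeping the levels $l<J$ gives a path $w^J[\xi]$ with $D$ coefficients. Since $\nu+1+\sum_l2^{-l/2-1}<4$, this path is $\rho$-narrow for all $\xi\in S_r^D$, where

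$$
r=\rho/4 .
$$

For a sampler with a tube, the function

$$
F_J(\xi)=O(Z(T))\big|_{w=w^J[\xi]}\tag{2.3}
$$

is therefore holomorphic on $S_r^D$. The width $r$ does not depend on $D$.

On such a domain, the Laplacian obeys a bound without a factor of $D$. Indeed, $\Delta F(z)$ is the average of $\partial_t^2F(z+t\sigma)|_{t=0}$ over $\sigma\in\{\pm1\}^D$, so Cauchy's estimate gives

$$
|\Delta F(z)|\le\frac2{t^2}\sup_{\|\zeta\|<t}|F(z+\zeta)|.\tag{2.4}
$$

### 2.2 Positive measures for complex weights

Integration against a product of $D$ complex measures normally costs the $D$-th power of their total variation. We now identify a set of complex measures for which it costs nothing.

The function $\varphi(z)=\tanh(\pi z/2r)$ maps $S_{r/2}$ onto the unit disc. For $|\zeta|=1$ and $z=x+iy\in S_{r/2}$, define

$$
k_\zeta(z)=\frac{\zeta+\varphi(z)^2}{\zeta-\varphi(z)^2},\qquad
Q(z)=\frac{1+|\varphi(z)|^2}{1-|\varphi(z)|^2}=\frac{\cosh(\pi x/r)}{\cos(\pi y/r)}.
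$$

These definitions imply

$$
|k_\zeta-1|\le Q-1,\qquad \operatorname{Re}k_\zeta\ge1/Q.\tag{2.5}
$$

We call an even complex measure $\mu$ on $S_{r/2}$ *representable* if it has total mass $1$, satisfies $\int Q\,d|\mu|<\infty$, and

$$
\operatorname{Re}\int k_\zeta\,d\mu\ge0\qquad\text{for all }|\zeta|=1.
$$

**Lemma 1.** *Let $\mu$ be representable. There is a probability measure $\mu^+$ on $\partial S_{r/2}$ such that, for every $D$, every $r'>r/2$ and every bounded holomorphic $F$ on $S_{r'}^D$,*

$$
\int F\,d\mu^{\otimes D}=\int F\,d(\mu^+)^{\otimes D}.\tag{2.6}
$$

*In particular, the left side has modulus at most $\sup|F|$.*

*Proof.* Let $D=1$, and let $d\omega$ be normalized arc length on the unit circle. The Schwarz integral formula for $F\circ\varphi^{-1}$, averaged over the points $\pm z$, reads

$$
\tfrac12\big(F(z)+F(-z)\big)=i\operatorname{Im}F(0)+\int k_{\omega^2}(z)\,\operatorname{Re}F(\varphi^{-1}(\omega))\,d\omega .
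$$

Integrate against $\mu$, which is allowed because $|k_\zeta|\le Q$, and take real parts. This gives

$$
\operatorname{Re}\int F\,d\mu=\int\Big(\operatorname{Re}\int k_{\omega^2}\,d\mu\Big)\operatorname{Re}F(\varphi^{-1}(\omega))\,d\omega .
$$

The bracket is nonnegative and independent of $F$, so it defines a positive measure $\mu^+$. Taking $F=1$ shows that its mass is $1$, and replacing $F$ by $-iF$ matches the imaginary parts. For general $D$, use Fubini's theorem to replace $\mu$ by $\mu^+$ in one variable at a time. ∎

### 2.3 Complex diffusion strength

For $\operatorname{Re}\varepsilon>0$, let $\gamma_\varepsilon(dx)=(2\pi\varepsilon)^{-1/2}e^{-x^2/2\varepsilon}dx$ on $\mathbb R$. The next lemma gives a positive representation on the half-strip

$$
\Omega=\{\operatorname{Re}\varepsilon>0,\ |\operatorname{Im}\varepsilon|<r^2/40\}.
$$

**Lemma 2.** *For every $\varepsilon\in\Omega$ there is a probability measure $\gamma_\varepsilon^+$ on $\overline{S_{r/2}}$ such that Eq. (2.6) holds with $\mu=\gamma_\varepsilon$ and $\mu^+=\gamma_\varepsilon^+$.*

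*Proof.* It suffices to take $D=1$. Rescale to $r=\pi$ and write $\varepsilon=\alpha+i\beta$, so that $|\beta|<1/4$. The case $\beta=0$ is trivial, and by conjugation we may assume $\beta>0$.

Let $\Gamma$ be the contour $z=x+iy$ with $y=\operatorname{sgn}(x)\min(|x|,\pi/4)$. For $\alpha'>0$, Cauchy's theorem moves the integral against $\gamma_{\alpha'+i\beta}$ from $\mathbb R$ to $\Gamma$. On $\Gamma$ the exponential has modulus at most $\exp(-\beta xy/(\alpha'^2+\beta^2))$. As $\alpha'\to0$, these measures therefore converge in total variation to an even measure $\mu$ of mass $1$, with

$$
|\mu|(dz)=(2\pi\beta)^{-1/2}e^{-xy/\beta}\,|dz|.
$$

On the diagonal part of $\Gamma$ we have $Q-1=\cosh x/\cos x-1\le3x^2/2$. This can be checked at $x=\pi/4$, because the Taylor coefficients are nonnegative. On the horizontal parts $Q-1\le e^{|x|}$. Hence

$$
\int(Q-1)\,d|\mu|\le\frac{3\beta}4+\frac2{\sqrt{2\pi\beta}}\int_{\pi/4}^\infty e^{x-\pi x/4\beta}\,dx .
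$$

The right side increases on $0<\beta\le1/4$ and is below $1/2$ at $\beta=1/4$. By Eq. (2.5), $\mu$ is representable. Finally, let $\alpha'\to0$ in $\gamma_{\alpha+\alpha'+i\beta}=\gamma_\alpha*\gamma_{\alpha'+i\beta}$ and apply Lemma 1 to the real translates of $F$. This proves the claim with $\gamma_\varepsilon^+=\gamma_\alpha*\mu^+$. ∎

## 3 The cost of deterministic evaluation

We now compare all deterministic methods, diagrammatic or not. Fix $L\ge1$ and $\nu$, and set $T=\delta=1$ and $z^0=0$. Let $\mathcal C_d$ consist of the pairs $(b,O)$ as in Section 2.1 such that $O$ is real on $\mathbb R^d$, $|O|\le1$ on $S_1^d$, and

$$
\begin{aligned}
&\|b(0,s)\|\le L,\qquad \|b(z,s)-b(z',s)\|\le L\|z-z'\|,\\
&\|b(x,s)-b(x,s')\|\le L(1+\|x\|)\,|s-s'|
\end{aligned}\tag{3.1}
$$

for all $z,z'\in S_1^d$ and $x\in\mathbb R^d$. These samplers have a tube with $\rho=e^{-L}$. Other strip widths reduce to $\delta=1$ by rescaling.

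A query returns the vector $b(x,s)$ or the number $O(x)$ at a real point. Algorithms may choose their queries adaptively, and all other computation is free. Let $\operatorname{Cost}(d,\varepsilon,\eta)$ be the least number of queries with which a deterministic algorithm computes $u(\varepsilon)$ to within $\eta$ for every member of $\mathcal C_d$.

**Theorem 1.** *The constants below do not depend on $d$.*

*(i) For every non-integer $a>1$ there is $\varepsilon_a>0$ with the following property. For each $0<\varepsilon<\varepsilon_a$ there are $c,C>0$ such that, for all sufficiently large $d$,*

$$
c\,d^{\lfloor a\rfloor}\le\operatorname{Cost}(d,\varepsilon,\varepsilon^a)\le C\,d^{\lfloor a\rfloor}.
$$

*(ii) For every $\varepsilon>0$ there are $c,C,\eta_0>0$ such that, for $\eta<\eta_0$ and $d\ge1/\eta$,*

$$
d^{\,c\log(1/\eta)}\le\operatorname{Cost}(d,\varepsilon,\eta)\le d^{\,C\log(1/\eta)}.
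$$

*(iii) Group the coordinates into $N$ sites of size $m$. Restrict $\mathcal C_d$ to drifts that are equivariant, and observables that are invariant, under permutations of the sites. For every $\varepsilon>0$ and $\eta\le1/2$, a deterministic algorithm reaches the error $\eta$ with $\exp(C\log^2(1/\eta))$ queries, where $C$ depends only on $m$, $L$ and $\varepsilon$.*

We first reduce the path integral to a finite sum, then expand that sum, and finally construct drifts that defeat any cheaper algorithm.

### 3.1 A discretization independent of the dimension

Here $C$ depends only on $L$ and $\varepsilon$, and $\eta\le1/2$. We set

$$
A=\int Q\,d\gamma_\varepsilon=e^{\pi^2\varepsilon/2r^2}.
$$

**Truncating the modes.** Let $J'>J$, and fix real values for the coefficients that appear in $F_J$. The remaining levels have total height below $2^{1-J/2}$. As a function of their coefficients, $F_{J'}$ is thus holomorphic and bounded by $1$ on a strip of half-width $\rho\,2^{J/2-1}$ in each variable.

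By Eq. (2.4), its Laplacian in these variables is at most $8\cdot2^{-J}/\rho^2$ at real points. We integrate the heat equation from variance $0$ to variance $\varepsilon$ and let $J'\to\infty$, which gives

$$
\Big|u(\varepsilon)-\int F_J\,d\gamma_\varepsilon^{\otimes D}\Big|\le C\,2^{-J},\qquad D=d\,(2^J+1).
$$

**Rounding the coefficients.** Let $1/h$ be an integer. Round $\xi\sim\gamma_\varepsilon$ toward zero to a point $\xi'$ of $h\mathbb Z\cap[-1/h,1/h]$, and call the resulting law $\gamma'$. It is even and satisfies $\int Q\,d\gamma'\le A$. Equation (2.5) and Jensen's inequality give

$$
\operatorname{Re}\int k_\zeta\,d\mu\ge\frac1A,\qquad\Big|\int k_\zeta\,d\mu-1\Big|\le A-1\qquad\text{for }\mu=\gamma_\varepsilon,\gamma'.\tag{3.2}
$$

Since $k_\zeta$ has positive real part on $S_{r/2}$, Carathéodory's inequality gives $|k_\zeta'|\le4Q/r$ on $\mathbb R$. Also $|\xi-\xi'|\le h(1+\xi^2)$. It follows that $|\int k_\zeta\,d(\gamma'-\gamma_\varepsilon)|\le C_1h$ for all $\zeta$, with $C_1=C_1(L,\varepsilon)$.

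The measure $\gamma_\varepsilon+t(\gamma'-\gamma_\varepsilon)$ is therefore representable for all complex $t$ with $|t|\le1/(AC_1h)$. By Lemma 1, the integral of $F_J$ against its $D$-th power is a polynomial in $t$ bounded by $1$ on this disc. By the Schwarz lemma, its values at $t=0$ and $t=1$ differ by at most $2AC_1h$.

**Discretizing time.** For $1/\tau$ an integer, define

$$
Z_n=\tau\sum_{j<n}b(Z_j,j\tau)+w^J[\xi](n\tau),\qquad\widetilde F(\xi)=O(Z_{1/\tau}).
$$

For $\xi\in S_r^D$, the discrete Gronwall inequality gives $\|\operatorname{Im}Z_n\|<\rho(1+L\tau)^n\le1$. So $\widetilde F$ is also holomorphic and bounded by $1$ on $S_r^D$.

On the support of $\gamma'^{\otimes D}$, the path $w^J$ has size at most $4/h$ and slope at most $3\cdot2^{J/2}/h$. The observable is $1$-Lipschitz on $\mathbb R^d$ by Cauchy's estimate. The usual Euler error bound, taken in the maximum norm with Eq. (3.1), then gives $|F_J-\widetilde F|\le C\tau2^{J/2}/h$ on this support.

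Combining the three steps, we can choose $2^J\le C/\eta$, $1/h\le C/\eta$ and $1/\tau\le C/\eta^3$ such that

$$
\Big|u(\varepsilon)-\int\widetilde F\,d\gamma'^{\otimes D}\Big|\le\frac\eta2.\tag{3.3}
$$

One value of $\widetilde F$ takes $1/\tau+1$ queries. Averaging $\mathcal O(\eta^{-2})$ random values thus gives a root-mean-square error $\eta$ with $C\eta^{-5}$ queries in any dimension.

### 3.2 Expanding in the number of active noise modes

We switch each noise coefficient on with probability $p$ and set it to zero otherwise. This defines the polynomial

$$
V(p)=\int\widetilde F\,d\mu_p^{\otimes D}=\sum_jv_j\,p^j,\qquad\mu_p=\delta_0+p(\gamma'-\delta_0).
$$

Our target is $V(1)$. The coefficient $v_j$ is the sum, over all sets of $j$ variables, of the integral against $\gamma'-\delta_0$ in those variables with all others set to zero. These are the terms of the anchored decomposition [9].

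The numbers $v_0,\dots,v_k$ need only the grid points with at most $k$ nonzero entries. There are at most $(1+2D/h^2)^k$ such points, so the number of queries is at most

$$
(C/\eta^3)^{k+1}\,d^k.\tag{3.4}
$$

It remains to recover $V(1)$ from these coefficients. By Eq. (3.2), $\mu_p$ is representable for complex $p$ in each of the regions

$$
|p|\le\frac1{A-1}\qquad\text{and}\qquad\operatorname{dist}(p,[0,1])<A^{-2}.\tag{3.5}
$$

For the second region, note that $\operatorname{Re}\int k_\zeta\,d\mu_p\ge1/A$ on $[0,1]$, and that moving $p$ by $A^{-2}$ changes it by less than $1/A$. Lemma 1 gives $|V|\le1$ on both regions, for every $D$.

**Small noise.** The first region gives $|v_j|\le(A-1)^j$. For $\varepsilon\le1$ we have $A-1\le C_2\varepsilon$, with $C_2$ depending only on $L$. Once $C_2\varepsilon\le1/2$,

$$
\Big|V(1)-\sum_{j\le k}v_j\Big|\le2(C_2\varepsilon)^{k+1}.
$$

With $k=\lfloor a\rfloor$ and $\varepsilon$ small, this is below $\varepsilon^a/2$. Equations (3.3) and (3.4) then give the upper bound in Theorem 1(i).

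**Arbitrary noise.** We use the interpolation method of Ref. [19]. Let $\Psi$ map the unit disc conformally onto the second region in Eq. (3.5), with $\Psi(0)=0$, and put $t_*=\Psi^{-1}(1)$. The Taylor coefficients of $V\circ\Psi$ are bounded by $1$, and those up to order $k$ are determined by $v_0,\dots,v_k$.

Summing them at $t_*$ gives $V(1)$ with error at most $|t_*|^{k+1}/(1-|t_*|)$. Since $t_*$ depends only on $L$ and $\varepsilon$, an order $k\le C\log(1/\eta)$ suffices. Equation (3.4) then gives the upper bound in (ii).

**Permutation symmetry.** In case (iii), $\widetilde F$ is invariant under permutations of the sites. Any grid point with at most $k$ nonzero entries can be moved into the first $k$ sites. We may therefore replace $d$ by $km$ in Eq. (3.4), which proves (iii).

### 3.3 Drifts that hide from a deterministic algorithm

Let $\Phi(z_2,\dots,z_d)$ be holomorphic on $S_2^{d-1}$, bounded by $1$ in modulus, and nonnegative at real points. By Cauchy's estimate, both pairs

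$$
b^\pm=(\pm\Phi,0,\dots,0),\qquad O(z)=\tfrac12\sin z_1\tag{3.6}
$$

belong to $\mathcal C_d$. The coordinates $X=(Z_2,\dots,Z_d)$ are independent centered Gaussians of variance $\varepsilon(\nu^2+s)$. The random variable $I=\int_0^1\Phi(X(s))\,ds$ lies in $[0,1]$ and is independent of the noise in the first coordinate. Hence

$$
u^\pm(\varepsilon)=\pm\tfrac12e^{-\varepsilon(1+\nu^2)/2}\,\mathbb E\sin I,\qquad
\tfrac25e^{-\varepsilon}\,\mathbb EI\le u^+(\varepsilon)\le\mathbb EI.\tag{3.7}
$$

We construct $\Phi$ by a version of the rank argument for cubature formulas [20]. Choose $k$ disjoint blocks of $q=\lfloor(d-1)/k\rfloor$ coordinates among $2,\dots,d$. With $\psi(z)=\tanh(\pi z/8)$, define

$$
v(z)=q^{-k/2}\bigotimes_{\text{blocks}}\big(\psi(z_j)\big)_{j\in\text{block}}\in\mathbb C^{q^k}.
$$

Since $|\psi|\le1$ on $S_2$, this vector has Hermitian norm at most $1$.

Suppose an algorithm makes at most $q^k/2$ queries. Run it with $b=0$ and the observable in Eq. (3.6), and let $x_1,\dots,x_n$ be the points where it queries the drift. Let $\Pi$ be the orthogonal projection in $\mathbb R^{q^k}$ onto the orthogonal complement of $v(x_1),\dots,v(x_n)$, and put

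$$
\Phi(z)=v(z)^\top\Pi\,v(z).
$$

This function is bounded by $1$, is nonnegative at real points, and vanishes at every $x_i$. The algorithm receives the same answers for $b^+$ and $b^-$ as for $b=0$. It therefore returns the same output for both, and its error on one of them is at least $u^+(\varepsilon)$.

Because $\psi$ is odd and the coordinates are independent,

$$
\mathbb E\,\Phi(X(s))=\frac{\operatorname{rank}\Pi}{q^k}\,\big(\mathbb E\,\psi(X_2(s))^2\big)^k.
$$

For $s\ge1/2$ this is at least $\beta_\varepsilon^k/2$, where $\beta_\varepsilon=\mathbb E\,\psi(\sqrt{\varepsilon/2}\,G)^2$. Equation (3.7) now gives, for all $k\ge1$ and $d>k$,

$$
\operatorname{Cost}(d,\varepsilon,\eta)>\frac12\Big\lfloor\frac{d-1}k\Big\rfloor^k
\qquad\text{whenever}\qquad\eta<\frac{e^{-\varepsilon}}{10}\,\beta_\varepsilon^k.\tag{3.8}
$$

For $\varepsilon\le1$ we have $\beta_\varepsilon\ge c\varepsilon$. The condition thus holds for $\eta=\varepsilon^a$, $k=\lfloor a\rfloor$ and small $\varepsilon$, which completes (i).

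For (ii), take $k=\lfloor c\log(1/\eta)\rfloor$ with $c=c(\varepsilon)$ small enough for the condition to hold. For small $\eta$ and $d\ge1/\eta$ we have $q\ge2\sqrt d$, so the cost is at least $d^{k/2}$. This completes the proof of Theorem 1. ∎

Automatic differentiation does not evade this bound. Suppose a query may return a derivative of $b$ along $j$ chosen directions, with $j$ bounded. We let $\Pi$ annihilate the $2^j$ corresponding derivatives of $v$ at the query point. The answer is then zero by the Leibniz rule, and Eq. (3.8) loses only a factor $2^j$. In particular, any deterministic method with one-loop accuracy on $\mathcal C_d$ needs $\Omega(d)$ Jacobian or Hessian products.

## 4 Summing the loop expansion in any dimension

The algorithm of Section 3 runs many trajectories, whereas the loop expansion

$$
u(\varepsilon)\sim\sum_{k\ge0}u_k\,\varepsilon^k\tag{4.1}
$$

uses a single one. Its coefficient $u_k$ is the $k$-loop term, built from derivatives of $b$ and $O$ up to order $2k$ along $z_{\rm cl}$. We show that these coefficients determine $u$ at every noise strength.

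In this section the sampler has a $(\rho,\delta)$-tube, $d$ and $T$ are arbitrary, and the observable may be unbounded. We assume weights $M_j\ge0$, not all zero, such that on $S_\delta^d$

$$
|O(z)|\le\sum_jM_j\cosh\frac{\operatorname{Re}z_j}\delta,\qquad\text{and we set}\qquad M=2\sum_jM_j\cosh\frac{z_{{\rm cl},j}(T)}\delta.\tag{4.2}
$$

The second moment $d^{-1}\sum_jz_j^2$ satisfies this condition with $M_j=2\delta^2/d$. On $\mathcal C_d$ we can take $M_1=1$ and all other weights zero, and $M$ is then bounded in terms of $L$. We write $\kappa=r^2/100$.

### 4.1 Derivatives with respect to the noise strength

**Proposition 1.** *The function $u$ extends holomorphically to $\Omega$ and smoothly to $\overline\Omega$. For all $k\ge0$, with $0^0=1$,*

$$
|u^{(k)}(\varepsilon)|\le70\,M\Big(\frac{4k}r\Big)^{2k}e^{\operatorname{Re}\varepsilon/\kappa}.\tag{4.3}
$$

*Proof.* Alongside $F_J$, consider $H_J=2\sum_jM_j\cosh(Z_j(T)/\delta)$. Since $|\arg\cosh(x+iy)|\le|y|$ for $|y|<1$, and $\cos1>1/2$, we have $|\arg H_J|\le1$ and $|F_J|\le|H_J|$. For $K>0$ put

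$$
F=\frac{F_J}{1+H_J/K},\qquad H=\frac{H_J}{1+H_J/K}.
$$

Then $|\arg H|\le1$, because $1/H=1/K+1/H_J$. Both functions are bounded by $K$ on $S_r^D$, and

$$
|F|\le|H|\le2\operatorname{Re}H,\qquad0<H(0)\le M.
$$

Let $z\in\overline{S_{r/2}}^{\,D}$ and $\|\zeta\|\le r/4$. The function $t\mapsto\operatorname{Re}H(z+t\zeta)$ is positive and harmonic for $|t|<2$. Harnack's inequality therefore gives $|F(z+\zeta)|\le6\operatorname{Re}H(z)$. Applying Eq. (2.4) $k$ times with $t=r/4k$, we obtain

$$
2^{-k}|\Delta^kF(z)|\le6\Big(\frac{4k}r\Big)^{2k}\operatorname{Re}H(z).\tag{4.4}
$$

Write $\langle F\rangle_\varepsilon=\int F\,d\gamma_\varepsilon^{\otimes D}$. This is holomorphic for $\operatorname{Re}\varepsilon>0$, and the heat equation gives $\partial_\varepsilon^k\langle F\rangle_\varepsilon=2^{-k}\langle\Delta^kF\rangle_\varepsilon$. For $\varepsilon\in\Omega$, Lemma 2 allows us to integrate Eq. (4.4) against a probability measure, so

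$$
|\partial_\varepsilon^k\langle F\rangle_\varepsilon|\le6\Big(\frac{4k}r\Big)^{2k}\operatorname{Re}\langle H\rangle_\varepsilon .
$$

The same inequality holds with $H$ in place of $F$. Its case $k=1$ and Gronwall's inequality along the segment from $0$ to $\varepsilon$ give

$$
|\langle H\rangle_\varepsilon|\le Me^{96|\varepsilon|/r^2}\le e^{2.4}Me^{\operatorname{Re}\varepsilon/\kappa}.
$$

Thus $\langle F\rangle_\varepsilon$ satisfies Eq. (4.3), for every $J$ and $K$.

By the Arzelà–Ascoli theorem, the holomorphic functions satisfying Eq. (4.3) form a compact set under locally uniform convergence of all derivatives on $\overline\Omega$. Each is determined by its values at positive $\varepsilon$. Pointwise limits on the positive axis therefore inherit the bound, and all their derivatives converge.

For real $\varepsilon$, we first let $J\to\infty$ by bounded convergence, using continuity of the solution of Eq. (2.2) in $w$. The bound on $\langle H\rangle_\varepsilon$ and monotone convergence show that $\sum_jM_j\cosh(Z_j(T)/\delta)$ is integrable. We then let $K\to\infty$ by dominated convergence and obtain $u$. ∎

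In particular, Eq. (4.1) holds with $u_k=u^{(k)}(0)/k!$. By Taylor's theorem, the remainder after $n$ terms is at most $CM(16e^2/r^2)^n\,n!\,|\varepsilon|^n$ on the disc $|\varepsilon-r^2/40|<r^2/40$. This is the Nevanlinna–Sokal criterion [21], so the series is Borel summable on that disc uniformly in $d$ and $T$. To go beyond the disc we change the coupling.

### 4.2 An explicit resummation

We combine the new coupling $\lambda=e^{\varepsilon/\kappa}-1$ with the conformal Borel method [22]. Define numbers $U_k$ and $B_k$ through the formal power series

$$
\frac1{(1+\lambda)^3}\sum_ku_k\big(\kappa\log(1+\lambda)\big)^k=\sum_kU_k\lambda^k,\qquad
\sum_k\frac{k!\,U_k}{(2k)!}\Big(\frac{\operatorname{artanh}t}\pi\Big)^{2k}=\sum_kB_kt^{2k}.
$$

Each $B_k$ is a linear combination of $u_0,\dots,u_k$ with coefficients depending only on $\kappa$. The resummed $n$-loop approximation is

$$
R_n(\varepsilon)=(1+\lambda)^3\sum_{k=0}^nB_k\;\mathbb E\tanh^{2k}\!\big(\pi\sqrt{2\lambda}\,G\big),\tag{4.5}
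$$

where the expectation is a one-dimensional integral independent of the drift and the observable.

**Theorem 2.** *Suppose the sampler has a $(\rho,\delta)$-tube and $O$ satisfies Eq. (4.2). For every $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon/\rho^2$, such that*

$$
|u(\varepsilon)-R_n(\varepsilon)|\le CM\,e^{-c\log^2n}\qquad(n\ge2).\tag{4.6}
$$

*Conversely, for every $\varepsilon>0$ there are $c',C'>0$ such that any function of $u_0,\dots,u_n$ has error at least $c'e^{-C'\log^2n}$ on some member of $\mathcal C_2$.*

*Proof of Eq. (4.6).* The map $\lambda\mapsto\kappa\log(1+\lambda)$ sends $\operatorname{Re}\lambda\ge0$ into $\overline\Omega$. On this half-plane, put $U(\lambda)=(1+\lambda)^{-3}u(\kappa\log(1+\lambda))$. Differentiation gives

$$
U^{(k)}(\lambda)=(1+\lambda)^{-3-k}\Big[\prod_{j=3}^{k+2}(\kappa\partial_\varepsilon-j)\,u\Big]\big(\kappa\log(1+\lambda)\big).
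$$

For $j\le k$, Eq. (4.3) bounds $\kappa^j|u^{(j)}|$ by $70M|1+\lambda|\,k^{2j}$. Since $k^2+k+2\le4k^2$ for $k\ge1$, we get

$$
|U^{(k)}(\lambda)|\le70M\,|1+\lambda|^{-2}(4k^2)^k\qquad(k\ge0).
$$

Cauchy's formula on the imaginary axis now yields

$$
U(\lambda)=\int_0^\infty e^{-\lambda x}\varrho(x)\,dx,\qquad\varrho(x)=\frac1{2\pi}\int_{\mathbb R}U(iy)\,e^{ixy}\,dy .
$$

Integrating by parts $k$ times gives $|\varrho(x)|\le35M(4k^2/x)^k$. With $k=\lfloor\sqrt x/2e\rfloor$ this becomes $|\varrho(x)|\le35e^2Me^{-\sqrt x/e}$. Because $1/4<1/e$, the even function

$$
B(y)=\int_0^\infty\cos(y\sqrt x)\,\varrho(x)\,dx
$$

is holomorphic on $S_{1/4}$ and bounded there by $C_0M$, with $C_0$ an absolute constant.

From $U_k=\int(-x)^k\varrho(x)\,dx/k!$, the Taylor series of $B$ is $\sum_kk!\,U_k\,y^{2k}/(2k)!$. The map $t=\tanh\pi y$ sends $S_{1/4}$ onto the unit disc. Hence $B(y)=\sum_kB_k\tanh^{2k}\pi y$ throughout the strip, with $|B_k|\le C_0M$.

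For $\lambda>0$, the identity $\mathbb E\cos(\sqrt{2\lambda x}\,G)=e^{-\lambda x}$ gives $U(\lambda)=\mathbb E\,B(\sqrt{2\lambda}\,G)$. Writing $Y=\pi\sqrt{2\lambda}\,G$ and summing the geometric tail, we find

$$
|u(\varepsilon)-R_n(\varepsilon)|\le C_0M(1+\lambda)^3\,\mathbb E\big[\tanh^{2n+2}(Y)\cosh^2(Y)\big].
$$

On the event $|Y|\le\frac14\log n$ we have $\cosh^2Y\le\sqrt n$, so the integrand is at most $\sqrt n\,e^{-\sqrt n}$. By the Cauchy–Schwarz inequality, the complementary event contributes at most

$$
(2\,\mathbb E\cosh^4Y)^{1/2}\exp\Big(-\frac{\log^2n}{128\pi^2\lambda}\Big).
$$

This proves Eq. (4.6).

*Proof of the converse.* Take $d=2$ and $\Phi=\psi(z_2)^{2n+2}$ in Eq. (3.6). Then $\mathbb EI=\mathcal O(\varepsilon^{n+1})$, so by Eq. (3.7) both samplers have $u_0=\dots=u_n=0$.

However, $\psi(x)^2\ge1-4e^{-\pi|x|/4}$. Thus $\Phi(x)\ge1/2$ whenever $|x|\ge\frac4\pi\log(8n+8)$. For $s\ge1/2$, the Gaussian $X_2(s)$ lies in this set with probability at least $c''e^{-C'\log^2n}$. Equation (3.7) gives $u^+=-u^-\ge c'e^{-C'\log^2n}$, and no single output is closer than this to both values. ∎

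Since the constants depend on neither $d$ nor $T$, the theorem passes to infinite-volume and long-time limits.

**Corollary 1.** *Consider a sequence of samplers and observables as in Theorem 2, with a common $\rho$ and bounded $M$. The expectations converge for every $\varepsilon>0$ if and only if each loop coefficient converges. In that case Eq. (4.6) holds for the limit, with $M$ replaced by its supremum.*

*Proof.* If the coefficients converge, so does each $R_n$, and Eq. (4.6) is uniform along the sequence. The converse follows from the compactness argument in Proposition 1. ∎

## 5 Examples and range of validity

We verify the hypotheses uniformly in the dimension for three families of drifts. A fourth example shows that the resummation can fail without a tube.

### Example: learned drifts

Consider a tanh network of fixed depth whose weight matrices have bounded absolute row sums. This includes convolutions with fixed kernel size, fixed channel number and bounded weights, as well as mean pooling.

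For $|y|\le\pi/4$ we have $|\tanh(x+iy)|\le1$ and $|\operatorname{Im}\tanh(x+iy)|\le2|y|$. Induction over the layers shows that the network is bounded and holomorphic on $S_\delta^d$, provided the output biases are bounded. The width $\delta$ depends only on the depth and the row sums. By Cauchy's estimate, the network is Lipschitz on $S_{\delta/2}^d$.

Suppose the weights and biases are Lipschitz in time in the same norms. After rescaling, the drift then satisfies Eq. (3.1) with $L$ independent of $d$, also if we add a linear term of the same type. The upper bounds of Theorems 1 and 2 apply to the learned drift itself. They recover the expectation under the learned stochastic sampler, so the only error left in the limit is the one that sampler already has.

### Example: exact scores of binary data

Let the data $x$ take values in $\{0,1\}^d$, and let the noised state be $\alpha_tx+\sigma_tG$. With $\mathcal Z(h)=\mathbb E\,e^{h\cdot x}$, the exact score is

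$$
\frac{\alpha_t\nabla\log\mathcal Z(h)-z}{\sigma_t^2},\qquad h_j=\frac{\alpha_tz_j}{\sigma_t^2}-\frac{\alpha_t^2}{2\sigma_t^2}.
$$

Assume that $\mathcal Z$ has no zeros on $S_\chi^d$, where $0<\chi\le\pi$. This Lee–Yang condition is called sector stability in Ref. [23]. It holds with $\chi=\pi/2$ for the uniform spanning tree of any connected graph, whose generating polynomial does not vanish when all variables have positive real part [24].

Fix all fields except $h_j$ in the strip, and write $\mathcal Z=P_0+P_1e^{h_j}$. If $P_0P_1=0$, then $\partial_j\log\mathcal Z$ equals $0$ or $1$. Otherwise the absence of zeros gives $|\arg(-P_0/P_1)|\ge\chi$. For $|\operatorname{Im}h_j|<\chi/2$ it follows that

$$
|\partial_j\log\mathcal Z|=\big|1+e^{-h_j}P_0/P_1\big|^{-1}\le\frac1{\sin(\chi/2)}.
$$

Take a smooth schedule stopped early, so that $g$ and $\sigma_t$ stay bounded away from zero. The reverse drift is then a multiple of $z$ plus a bounded holomorphic function. By Cauchy's estimate it satisfies Eq. (3.1) after rescaling, with constants depending only on $\chi$ and the schedule.

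The zero-free condition is also necessary. If $\nabla\log\mathcal Z$ extends holomorphically to $S_\chi^d$, so does its primitive, and $\mathcal Z$ cannot vanish there. Data whose Lee–Yang zeros approach the real fields as $d\to\infty$ therefore lie outside our uniform hypotheses.

### Example: the cubic equivariant drift

For $N$ points $z_i\in\mathbb R^m$, the test model of Ref. [1] has $b=-f$ with

$$
f_i=z_i+\tfrac12\bar z+\tfrac15(z_i\!\cdot\!z_i)z_i+\tfrac1{10}S\,z_i+\tfrac1{10}(\bar z\!\cdot\!z_i)\bar z,
$$

where $\bar z=N^{-1}\sum_jz_j$ and $S=N^{-1}\sum_jz_j\cdot z_j$. This drift is not Lipschitz. We show that it has a $(\rho,1)$-tube with $\rho$ independent of $N$ and $T$.

Let $|y|_*=\max_i|y_i|$, with the Euclidean norm on each site, and let $f^{(3)}$ be the cubic part of $f$. Then

$$
\operatorname{Im}f^{(3)}(x+iy)=Df^{(3)}(x)y-f^{(3)}(y),\qquad|f^{(3)}(y)|_*\le\tfrac25|y|_*^3.
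$$

Fix a site $i$ and a unit vector $e\in\mathbb R^m$. Put $X=|x_i|$, $X_e=|e\cdot x_i|$ and $\Sigma=\sqrt{S(x)}\ge|\bar x|$. If $|y|_*=1$ and $y_i=e$, differentiating the three cubic terms gives

$$
\begin{aligned}
e\cdot(Df^{(3)}(x)y)_i&\ge\tfrac15(X^2+2X_e^2)+\tfrac1{10}(\Sigma^2-2\Sigma X_e)-\tfrac15X\Sigma\\
&\ge\tfrac15X^2-\tfrac15X\Sigma+\tfrac3{40}\Sigma^2\ \ge\ \tfrac1{60}(X^2+\Sigma^2).
\end{aligned}
$$

For any $v$ we also have $|(Df^{(3)}(x)v)_i|\le(X^2+\Sigma^2)|v|_*$. Set $\theta=10^{-4}$. If $|y|_*=1$ and $e\cdot y_i\ge1-\theta$, then $|y_i-e|\le\sqrt{2\theta}<1/60$, so $e\cdot(Df^{(3)}(x)y)_i$ remains nonnegative. Including the other terms, we obtain

$$
e\cdot\operatorname{Im}b_i(x+iy)\le-\tfrac1{20}|y|_*\qquad\text{if }|y|_*<1\text{ and }e\cdot y_i\ge(1-\theta)|y|_*.\tag{5.1}
$$

Now let $w$ be $\rho$-narrow and put $\rho'=\sqrt m\,\rho$. On $[n,n+1]$, consider $R=|\operatorname{Im}(Z-w_n)|_*$. Whenever $R\ge2\rho'/\theta$, every site and direction attaining this maximum satisfy the cone condition in Eq. (5.1) for $y=\operatorname{Im}Z$.

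As long as $|\operatorname{Im}Z|_*<1$, the upper right derivative of $R$ at such times is thus at most $-(R-\rho')/20$. Hence

$$
|\operatorname{Im}Z(s)|_*\le2\rho'+\max\{2\rho'/\theta,\ e^{-(s-n)/20}R(n)\}.
$$

Put $K=(2+2/\theta)/(1-e^{-1/20})$ and choose $\rho'=1/(K+3)$. Starting from $R(0)=0$, induction gives $R(n)\le K\rho'$ for all $n$, and $|\operatorname{Im}Z|_*\le(K+2)\rho'<1$ throughout.

The real part cannot blow up either. With $w$ and $\operatorname{Im}Z$ bounded, the quartic term $x\cdot f^{(3)}(x)\ge\frac15\sum_i|x_i|^4$ dominates all others in the time derivative of $|\operatorname{Re}(Z-w)|^2$. Theorem 2 therefore applies to this model at every noise strength, uniformly in $N$ and $T$.

### Example: a caustic at the data

Take data at $\pm1$ with equal weights and $\sigma_t^2=t$. Run the exact reverse drift all the way to the data,

$$
b(z,s)=\frac{\tanh(z/(1-s))-z}{1-s},\qquad z^0>0,\quad\nu=0,\quad O(z)=z .
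$$

The strip of holomorphy closes as $s\to1$. In the variables $Y=Z/(1-s)$ and $\tau=s/(1-s)$, the dynamics become $dY=\tanh Y\,d\tau+\sqrt\varepsilon\,dW_\tau$. Thus $Z(1)=\pm1$ according to the direction in which $Y$ escapes, and the scale function of this diffusion [18] gives

$$
u(\varepsilon)=\frac{\int_0^{z^0}\cosh^{-2/\varepsilon}y\,dy}{\int_0^\infty\cosh^{-2/\varepsilon}y\,dy}.
$$

As $\varepsilon\to0$, this equals $1$ up to an exponentially small term. The small-noise series is therefore $1+0+0+\cdots$, while the value at the physical noise strength is $u(1)=\tanh z^0$. Without early stopping, the loop expansion can miss the weights of the modes entirely.

## 6 Outlook

On the class $\mathcal C_d$ at small noise, the loop order equals the exponent of the dimension in the optimal deterministic cost. The linear cost of the one-loop correction in Ref. [1] is thus unavoidable. Low-rank or diagonal approximations can improve on it only by using randomness or further structure. Permutation symmetry is one such structure, and it removes the dependence on the number of sites at every accuracy.

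The two constructions also differ in what they extract from a trajectory. Loop coefficients along a single path determine the whole sampler, but only at the rate $e^{-c\log^2n}$. Paths with at most $k$ active noise modes give exponential convergence in $k$.

Three questions remain open. Our constants grow doubly exponentially in $\varepsilon/\rho^2$, and we do not know how much of this growth is necessary. The hard drifts of Section 3.3 are not exact scores, so the additional identities obeyed by exact scores might permit cheaper deterministic methods. Finally, dense random weights and data with phase transitions have no uniform strip in general, and they would require a different notion of analyticity.
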